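# The Neural Covariance Prior: Shaped Infinite Depth-and-Width Networks Generalize at Nearly Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When depth grows in proportion to width, a multilayer perceptron with standard Gaussian weights and a shaped activation has a non-Gaussian limit, described by the Neural Covariance SDE of Li, Nica and Roy. We determine how well this prior learns. For every fixed depth-to-width ratio and every smooth activation with $\varphi''(0)\neq0$, the network reproduces a given quadratic network with $P$ parameters with probability at least $e^{-P\mathcal L^C}$. Here $\mathcal L$ is the depth of the target times a logarithm, and the bound does not deteriorate as the width tends to infinity.

It follows that the tempered posterior attains the minimax regression rate, up to logarithms, simultaneously for compositional functions, low-dimensional data, Besov classes and functions with jumps. No hyperparameter is tuned, and no Gaussian process has this property. Among stable activations the condition is sharp: if $\varphi''(0)=0$, or if the depth-to-width ratio vanishes, the limiting risk stays bounded away from zero at every sample size.

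## 1 Introduction

A network of fixed depth with independent Gaussian weights becomes a Gaussian process as its width grows [1, 2]. This makes Bayesian inference explicit, but it discards the statistical advantage of neural networks. Every Gaussian process prior loses a power of the sample size on compositional functions [3] and on spatially inhomogeneous functions [4].

Li, Nica and Roy [5] found a richer limit. They let the depth $d$ grow in proportion to the width $n$ and, following [6], shaped the activation towards the identity. The covariance of the last hidden layer then stays random and solves the Neural Covariance SDE. They proposed this limit as a basis for a theory of generalization, and left its posterior as an open direction.

That posterior has since been computed for linear networks [7, 8]. For nonlinear networks, Hanin and Zlokapa [9] and Hanin and Jiang [10] expanded it to first order in $Nd/n$, where $N$ is the sample size, and found a data-dependent kernel method. Rates of convergence concern the opposite regime, $Nd/n\to\infty$. In other settings, Buzaglo et al. [11] obtained generalization bounds from the prior mass of a narrow teacher, at a price that grows with the width. Vaintrob and Hänni [12] studied polynomial learnability at infinite width, in the fixed-depth mean-field scaling.

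Nearly optimal rates are known for networks of controlled size [13, 14, 15], for several Bayesian networks [16, 17, 18, 19, 20], and for deep Gaussian processes [21, 22]. These priors are designed for the purpose. They use sparsity, heavy tails, hyperpriors, or a size or scale tied to $N$.

In this paper, we show that proportional depth makes all of these devices unnecessary. The network of [5] is nearly minimax with its usual initialization, however large it is.

### 1.1 Contributions

1. We prove a width-independent prior mass bound whose exponent is linear in the number of target parameters. This dependence is optimal. See Theorem 3.2.
2. We derive an oracle inequality, and from it nearly minimax rates on four standard families of regression problems. See Theorem 3.4 and Corollary 3.5.
3. For stable activations, we show that the limit generalizes if and only if $\varphi''(0)\ne0$ and $\lim d/n>0$. See Proposition 3.6.

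The main new ingredient is a way to steer a random network through a prescribed computation at nearly optimal cost. Steering by a change of measure is the idea behind the support theorem for diffusions [23]. The passage from prior mass to risk is standard [24, 25, 26]. We also borrow the splitting of a table address into halves [27] and digit extraction [28].

## 2 Shaped Networks as Priors

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ d$ | Width and depth | $p$ | Input dimension |
| $T$ | Depth-to-width ratio | $N$ | Sample size |
| $\varphi,\ \varphi_s$ | Base and shaped activation | $\Pi$ | Law of the weights |
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm | $\lVert\cdot\rVert$ | Operator norm |

*Table 1: Notation.*

### 2.1 The Network and Its Posterior

**Assumption 2.1.** The function $\varphi$ is $C^4$, $\varphi(0)=0$, $\varphi'(0)=1$, and $\varphi^{(4)}$ has polynomial growth.

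Fix $a>0$. As in [5], put $\varphi_s(z)=s\varphi(z/s)$ with $s=a\sqrt n$, and $c^{-1}=\mathbb E\varphi_s(g)^2$ for $g\sim\mathcal N(0,1)$. There are no biases, so we append a constant coordinate to the input $x\in[0,1]^p$. The network is

$$h_0=\frac{(1,x)}{\sqrt{p+1}},\qquad h_{\ell+1}=\sqrt{\frac cn}\,\varphi_s(W_\ell h_\ell),\qquad f_W(x)=\langle W_{\rm out},h_d\rangle. \tag{2.1}$$

We pad $h_0$ with zeros so that every $W_\ell$ is $n\times n$. Under $\Pi$ all weights are independent $\mathcal N(0,1)$. The Neural Covariance SDE describes the limit of $V_\ell^{\alpha\beta}=\langle h_\ell(x^\alpha),h_\ell(x^\beta)\rangle$.

We observe $y_i=f_0(x_i)+\xi_i$ for $i\le N$. The $x_i\sim\mu$ and $\xi_i\sim\mathcal N(0,1)$ are all independent, and $|f_0|\le1$. For $\vartheta\in(0,1]$, define the posterior

$$\Pi_\vartheta(dW)\propto\exp\Big(-\frac\vartheta2\sum_{i\le N}(y_i-f_W(x_i))^2\Big)\Pi(dW).$$

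With a bar denoting clipping to $[-1,1]$, the risk of a posterior draw is

$$\mathcal R_\vartheta=\mathbb E\int\|\bar f_W-f_0\|^2_{L^2(\mu)}\,\Pi_\vartheta(dW).$$

For the ordinary posterior, $\vartheta=1$, we use a point estimator. Let $\hat f_i(x)$ be the clipped median of the predictive law of $y$ at $x$ after $i$ observations. Let $\hat{\mathcal R}$ be the expected squared $L^2(\mu)$ error of $N^{-1}\sum_{i=0}^{N-1}\hat f_i$.

### 2.2 A Simple Control: Rescaling One Direction

We first describe the mechanism informally. Replacing $W_\ell$ by $W_\ell(I+A/n)$ costs about $|A|^2/n$ in relative entropy. Take $A$ to be a multiple of a rank-one projection and repeat over $\delta n$ layers. One direction in feature space is then rescaled by $e^R$, at a cost of order $R^2/\delta$. This cost is **independent of the width and polylogarithmic in the scale factor**. At fixed depth it would be of order $n$.

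Meanwhile, the drift of the SDE contains a multiple of $\varphi''(0)^2(V^{\alpha\beta})^2$. This is the kernel of all pairwise products of the current features. If the features are small, their products are smaller, and all other nonlinear effects are smaller still. We can amplify the products we want and shrink the rest. Doing so repeatedly performs a computation.

## 3 Generalization in the Shaped Infinite-Depth-and-Width Limit

Until Section 3.3, we assume Assumption 2.1, $\varphi''(0)\neq0$, and $T/2\le d/n\le2T$ for a fixed $T>0$. Constants may depend on $\varphi,a,T,p$, but never on $n$ or $d$. All proofs are in the appendices.

### 3.1 Prior Mass of Small Networks

**Definition 3.1.** A *quadratic network* of depth $L$ is a composition of polynomial maps $\mathbb R^{k_{j-1}}\to\mathbb R^{k_j}$, $1\le j\le L$, each of degree at most two. Its *size* is $P=\sum_jk_jk_{j-1}^2$, which is its number of coefficients up to a constant factor. It is *bounded by $B\ge2$* on a set if its coefficients, and the values of all its neurons on that set, lie in $[-B,B]$.

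**Theorem 3.2 (Prior Mass).** *There is a constant $C$ with the following property. Let $x^1,\dots,x^m\in[0,1]^p$ and $0<\varepsilon<1/2$. Let $g$ be a scalar quadratic network of depth $L$ and size $P$, bounded by $B$ on these points, with $|g(x^\alpha)|\le2$. Put $\mathcal L=L\log(2BPm/\varepsilon)$. Then for every $n\ge\exp(\mathcal L^C)$,*

$$\Pi\Big(\max_{\alpha\le m}|f_W(x^\alpha)-g(x^\alpha)|\le\varepsilon\Big)\ge\exp\big(-P\mathcal L^C\big).$$

The event is closed in the vector of outputs. The bound therefore passes to every weak limit as $n\to\infty$, including the Gaussian mixture $\mathcal N(0,V_T)$ of [5]. Our proof works at finite width and does not use convergence to the SDE.

The power of $P$ cannot be lowered. By Lemma D.1, each of the $2^m$ sign patterns on $m$ equally spaced points is approximated by a network of size $m\,\mathrm{polylog}(m)$ and depth $\mathrm{polylog}(m)$. The corresponding events are disjoint.

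### 3.2 Oracle Inequality and Minimax Rates

Many optimal approximation schemes store a large number of coefficients but read only a few at each point. We compare the posterior with all schemes of this kind.

**Definition 3.3.** A *$(K,q)$-scheme*, with $K,q\ge4$, is a Boolean circuit with at most $q$ input bits and gates. Each gate is an arbitrary function of at most $\log_2K$ earlier bits, that is, a table with at most $K$ entries. The input bits are the digits of a point $\tilde x$ in a grid $\mathbb G_J=(2^{-J}\mathbb Z\cap[0,1))^p$. The value $g(\tilde x)\in[-1,1]$ is an affine function of the bits with coefficients in $[-1,1]$. Its error is

$$\mathrm{err}(g)=\int\max_{\tilde x\in\mathbb G_J,\ |\tilde x-x|_\infty\le2^{1-J}}|g(\tilde x)-f_0(x)|^2\,\mu(dx).$$

**Theorem 3.4 (Oracle Inequality).** *Fix $\vartheta\in(0,1)$. There is a constant $C$ such that, for all $\mu$, $f_0$ and $N\ge3$, every $(K,q)$-scheme $g$, and every $n\ge\exp((q\log N)^C)$,*

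$$\max(\mathcal R_\vartheta,\hat{\mathcal R})\le C\,\mathrm{err}(g)+\frac{K(q\log N)^C}{N}.$$

**Corollary 3.5 (Adaptive Minimax Rates).** *In each case below, uniformly over functions with bounded norms in the stated spaces,*

$$\max(\mathcal R_\vartheta,\hat{\mathcal R})\le C r_N(\log N)^C\qquad\text{for all }n\ge\exp(C(\log N)^C).$$

*The constant $C$ depends on the class, but the prior does not.*

*(i) Compositions. Let $f_0=g_I\circ\dots\circ g_0$, where the maps other than the last take values in unit cubes. Suppose each coordinate of $g_i$ is $\beta_i$-Hölder and depends on $t_i$ variables. With $\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1)$, and for any $\mu$,*
$$r_N=\max_iN^{-2\beta_i^*/(2\beta_i^*+t_i)}.$$

*(ii) Low-dimensional data. If $f_0$ is $\beta$-Hölder and the support of $\mu$ has $\delta$-covering number $O(\delta^{-t})$, then $r_N=N^{-2\beta/(2\beta+t)}$.*

*(iii) Besov classes. If $\mu$ has bounded density and $f_0\in B^\beta_{r,\infty}$, with $r\ge1$ and $\beta/p>(1/r-1/2)_+$, then $r_N=N^{-2\beta/(2\beta+p)}$.*

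*(iv) Jumps. Suppose $\mu$ has bounded density and $f_0$ agrees with a $\beta$-Hölder function on each side of the graph of a $\gamma$-Hölder function of $p-1$ variables. Then $r_N=\max(N^{-2\beta/(2\beta+p)},N^{-\gamma/(\gamma+p-1)})$.*

These are the minimax rates for the standard versions of the four problems; see [13], [29], [30] and [15] respectively.

For a concrete separation, take $f_0(x)=g(\sum_ig_i(x_i))$ with Lipschitz $g$ and $g_i$. Part (i) gives $r_N=N^{-2/3}$. In the corresponding white noise model, the posterior mean of every centered Gaussian process has worst-case squared error of order at least $N^{-(p+2)/(2p+2)}$ [3, Theorem 2]. This is polynomially slower for $p\ge3$.

### 3.3 Necessity of Curvature and Depth

**Proposition 3.6 (No Generalization).** *Let $\varphi$ satisfy Assumption 2.1 and let $d/n\to T<\infty$. Suppose either that $T=0$, or that $\varphi''(0)=0$ and $\varphi'''(0)\le0$. Let $\mu$ be uniform and $f_0(x)=\cos(2\pi x_1)$. Then for every $N$ and every $\vartheta\in(0,1]$,*

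$$\liminf_{n\to\infty}\mathcal R_\vartheta\ge\frac1{24}.$$

An activation is *stable* in the sense of [5] if $\frac34\varphi''(0)^2+\varphi'''(0)\le0$. For stable activations and $\vartheta<1$ we thus have a dichotomy. The limit is nearly minimax if $T\varphi''(0)\ne0$, and inconsistent otherwise.

## 4 Consequences, Discussion, and Open Problems

**Choosing the Centre.** Stability and generalization impose different conditions on the point at which an activation is centered.

**Example 4.1 (tanh).** Centered at zero, tanh is stable, but it falls under Proposition 3.6. The same is true of the sigmoid. Now center and normalize tanh at $x_0$, and put $t=\tanh x_0$. Then $\varphi''(0)=-2t$ and $\varphi'''(0)=6t^2-2$. The network is both stable and nearly minimax exactly when $0<t^2\le2/9$.

**Example 4.2 (Softplus).** Centered at $\log2$, softplus has $\varphi''(0)=1/3$ and $\varphi'''(0)=-1/9$. It is stable and nearly minimax.

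**Limitations.** The width must be at least quasi-polynomial in $N$, and the powers of the logarithm are large and depend on $p$. For the ordinary posterior we bound an averaged predictor, and the risk of a single draw remains open. We make no claim that the posterior can be sampled efficiently.

**ReLU-Like Activations.** Our proof separates the orders of a Taylor expansion by making the signal small. Positive homogeneity rules this out, so the rates of shaped ReLU networks remain open.

## A Background on Controlled Networks

Let $G_\ell$ be independent standard Gaussian $n\times n$ matrices. We write $g_i$ for the rows of the current matrix and $\mathbb E_\ell$ for expectation given $G_0,\dots,G_{\ell-1}$. Powers of vectors are entrywise. The pseudoinverse of $M$ is $M^+$, and $\pi_M$ is the orthogonal projection onto its range.

With $a_2=\varphi''(0)/(2a)$ and $a_3=\varphi'''(0)/(6a^2)$, Taylor's theorem gives

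$$\varphi_s(z)=z+\frac{a_2z^2}{\sqrt n}+\frac{a_3z^3}{n}+O\big(n^{-3/2}z^4(1+|z|)^C\big),\qquad c=1+O(1/n). \tag{A.1}$$

We repeatedly use the following supermartingale bound. Suppose $X_\ell\ge0$ is adapted and $\mathbb E_\ell X_{\ell+1}\le(1+\alpha_\ell)X_\ell+\beta_\ell$ before a stopping time $\tau$, with deterministic $\alpha_\ell,\beta_\ell\ge0$. Then

$$\mathbb P\Big(\max_{\ell\le\tau}X_\ell\ge t\Big)\le t^{-1}\prod_\ell(1+\alpha_\ell)\Big(\mathbb EX_0+\sum_\ell\beta_\ell\Big). \tag{A.2}$$

**Lemma A.1 (One Layer).** *Let $U_1,U_2,U_3$ be functions of a standard Gaussian vector, with values in a Hilbert space and $L^2$ norms at most $\alpha_1,\alpha_2,\alpha_3$. Suppose $U_1$ is odd and $U_2$ is even. Then the vector with entries*

$$X_i=\sqrt{c/n}\,\big(U_1(g_i)+n^{-1/2}U_2(g_i)+n^{-1}U_3(g_i)\big)$$

*satisfies $\mathbb E|X|^2\le(1+C/n)\alpha_1^2+C(\alpha_2^2+\alpha_3^2)/n$.*

*Proof.* The first two terms are orthogonal by parity. For the third, use $|u+v|^2\le(1+1/n)|u|^2+(1+n)|v|^2$. ∎

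A *control* on a block of consecutive layers is a sequence of matrices $A_\ell$, each determined by the earlier $G$'s, with deterministic bounds $|A_\ell|\le\kappa_\ell\le n/10$. Its *cost* is $n^{-1}\sum_\ell\kappa_\ell^2$. Put $S_\ell=I+A_\ell/n$, and let $\mathbb Q$ be the law of the weights $W_\ell=G_\ell S_\ell$. The output layer is never modified. Since $S_\ell$ is invertible, the $G$'s and the $W$'s determine each other.

**Lemma A.2 (Price of a Control).** *Every event $\mathcal A$ satisfies $\Pi(\mathcal A)\ge\mathbb Q(\mathcal A)^2e^{-9\,\mathrm{cost}}$.*

*Proof.* Given the past, the rows of $W_\ell$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma=S_\ell^\top S_\ell$ and $|\Sigma-I|\le3\kappa_\ell/n$. Under $\Pi$, the likelihood ratio of one row has second moment

$$\det\big(I-(\Sigma-I)^2\big)^{-1/2}\le e^{|\Sigma-I|^2}.$$

Multiplying over rows and conditioning layer by layer gives $\mathbb E_\Pi(d\mathbb Q/d\Pi)^2\le e^{9\,\mathrm{cost}}$. Now apply the Cauchy–Schwarz inequality. ∎

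A sequence of $n\times k$ matrices is a *free frame* if $M_{\ell+1}=\sqrt{c/n}\,G_\ell M_\ell$.

**Lemma A.3 (Free Frames).** *There is $c_1>0$ such that, if $n\ge k/c_1$, then with probability at least $0.99$,*

$$\tfrac12|M_0v|\le|M_\ell v|\le2|M_0v|\qquad\text{for all }v\text{ and all }\ell\le c_1n/k.$$

*Proof.* We may assume $M_0$ has orthonormal columns. For a unit vector $v$, $|M_\ell v|^2$ is a product of independent copies of $c\chi_n^2/n$. The moment formula for $\chi_n^2$ gives $\mathbb E(c\chi_n^2/n)^{\pm j}\le e^{Cj^2/n}$ for integers $1\le j\le n/4$.

By (A.2), $|M_\ell v|^2$ leaves $[3/4,5/4]$ in the stated time with probability at most $2(4/5)^je^{Cc_1j^2/k}$. Take $j$ a large multiple of $k$, and then $c_1$ small. A union bound over a $1/4$-net of size $9^k$ gives $\|M_\ell^\top M_\ell-I\|\le1/2$. ∎

## B Simulating One Quadratic Layer

Appendices B and C use a large parameter $\Lambda$ and a small parameter $\sigma$. For a sufficiently large constant $C_0$, we assume

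$$\Lambda\ge\max(C_0,m),\qquad\sigma\le\Lambda^{-C_0},\qquad n\ge\sigma^{-C_0},$$

and we put $R=\log(1/\sigma)$. The notations $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\Lambda^CY$, with $C$ independent of $C_0$.

**Definition B.1.** Vectors $h^1,\dots,h^m\in\mathbb R^n$ *encode* $u^1,\dots,u^m\in\mathbb R^k$ *with noise $\nu$* if some $n\times k$ matrix $M$ with singular values in $[1/2,2]$ satisfies

$$|h^\alpha-\sigma^3Mu^\alpha|\le\nu\sigma^5\qquad\text{for all }\alpha.$$

**Proposition B.2 (One Quadratic Layer).** *Let $Q(u)=Q_1u+Q_2(uu^\top)$ map $\mathbb R^k$ to $\mathbb R^r$, with $Q_1,Q_2$ linear. Let $\delta\le\min(c_1/4,1)$, and suppose that $k,r,|Q_1|,|Q_2|,|u^\alpha|,1/\delta\le\Lambda$. There is a block length, at most $5\delta n$ and depending only on $k,r,\delta,n$, with the following property.*

*Suppose the block's inputs encode $(u^\alpha)$ with noise $\nu\in[1,\sigma^{-1/2}]$. Then, with $\Pi$-probability at least*

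$$\exp\big(-CR^2(rk^2+r^2)/\delta\big),$$

*its outputs encode vectors $Q(u^\alpha)+\tilde O(\nu\sigma)$ with noise $\tilde O(\nu)$.*

*Proof.* Put $D=r+k+k(k+1)/2$. The block has five phases. During the first four, a deterministic amplitude $\lambda_\ell$ varies geometrically as shown.

| Phase | Length | Amplitude $\lambda_\ell$ |
|---|---|---|
| 1. Raise | $\ell_1=\lfloor\delta n/(k+r)\rfloor$ | $\sigma^3\to\sigma^2$ |
| 2. Wait | $\ell_2=\lfloor\delta n/D\rfloor$ | $\sigma^2$ |
| 3. Extract | $\ell_2$ | $\sigma^2$ |
| 4. Lower | $\ell_1$ | $\sigma^2\to\sigma^4$ |
| 5. Erase | $\ell_3=\lfloor\delta n/r\rfloor$ | none |

We work under $\mathbb Q$ and suppress $\alpha$.

**Step 1: Frames.** The objects in this step are functions of the $G_\ell$ and are unaffected by the control. Let $M_\ell$ be the free frame started at $M$. Define linear maps $Z_\ell$ from symmetric $k\times k$ matrices to $\mathbb R^n$ by $Z_0=0$ and

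$$Z_{\ell+1}(vv^\top)=\sqrt{\frac cn}\Big(G_\ell Z_\ell(vv^\top)+\frac{a_2\lambda_{\ell+1}^2}{\sigma^4\sqrt n}(G_\ell M_\ell v)^2\Big). \tag{B.1}$$

At the start of phase 2, choose isometries $Y$ from $\mathbb R^r$ and $O$ from the symmetric matrices into $\mathbb R^n$. Take their ranges orthogonal to each other and to those of the current $M$ and $Z$. Replace $Z$ by $Z+\sigma O$. From then on, $Y$ evolves as a free frame. Terms involving $Y$ are omitted in phase 1.

Apply Lemma A.3 to $M$ in phase 1, to $[Y,M]$ in phases 2–4, and to $Y$ in phases 2–5. Apply Lemma A.1 and (A.2) to $Z$, with $\alpha_2\le Ck$. With probability at least $0.95$,

$$\begin{aligned}&[Y,M]\text{ has singular values in }[1/8,8]\text{ and }|Z|\lesssim1&&\text{in phases 1–4},\\&Y\text{ has singular values in }[1/2,2]&&\text{in phases 2–5}.\end{aligned} \tag{B.2}$$

**Step 2: The new features are well conditioned.** Put $F=[Y,M,Z]$ and $\Gamma=F^\top F$. Let $t_Y,t_Z$ be the traces of the $Y$ and $Z$ diagonal blocks of $\Gamma^{-1}$. We claim that, with probability at least $0.9$, (B.2) holds and

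$$t_Y\le Cr,\qquad\|\Gamma^{-1}\|\lesssim1\qquad\text{throughout phase 3}. \tag{B.3}$$

In this step, count time from the start of phase 2. Initially $t_Y=r$. Also $t_Z\le D\sigma^{-2}$, because $|Fv|\ge\sigma|v_Z|$. At any time $|v_Z|\le t_Z^{1/2}|Fv|$, so (B.2) implies

$$\|\Gamma^{-1}\|\lesssim1+t_Z. \tag{B.4}$$

The rows of $F_{\ell+1}$ are $\sqrt{c/n}\,(F^\top g_i+n^{-1/2}\chi_i)$, where $\chi_i=(0,0,a_2M^\top g_ig_i^\top M)$. For a symmetric matrix $\Sigma$,

$$\mathbb E(g^\top M\Sigma M^\top g)^2\ge2|M\Sigma M^\top|^2\ge2\cdot8^{-4}|\Sigma|^2.$$

Hence $c\,\mathbb E\chi\chi^\top\succeq c_2I_Z$ for a constant $c_2>0$, where $I_Z$ projects onto the $Z$ coordinates. This is the only place where $\varphi''(0)\ne0$ is used.

Suppose (B.2) and $t_Z\le\sigma^{-3}$ hold at time $\ell$. The increment $\Delta=\Gamma_{\ell+1}-\Gamma_\ell$ is an average of $n$ independent matrices. It satisfies

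$$\begin{aligned}\mathbb E_\ell\Delta&=(c-1)\Gamma+\tfrac cn\mathbb E\chi\chi^\top,\\ \mathbb E_\ell[\Delta\Gamma^{-1}\Delta]&=\tfrac{D+1}n\Gamma+O(\sigma^{-C}n^{-3/2}),\\ \mathbb E_\ell\|\Delta\|^j&\lesssim n^{-j/2}\qquad(1\le j\le8).\end{aligned}$$

The first line uses parity. The second uses $\mathbb E[\zeta\zeta^\top\Gamma^{-1}\zeta\zeta^\top]=(D+2)\Gamma$ for $\zeta\sim\mathcal N(0,\Gamma)$. The third is the usual moment bound for independent sums, and it gives $\mathbb P_\ell(\|\Delta\|>n^{-1/4})\lesssim n^{-2}$.

Kill the process at the first $\ell$ at which (B.2) fails, or $t_Z(\ell-1)>\sigma^{-3}$, or $\|\Gamma_\ell-\Gamma_{\ell-1}\|>n^{-1/4}$. Let $\Xi_\ell=\Gamma_\ell^{-1}$ before killing and $\Xi_\ell=0$ from then on. By (B.4), $\|\Xi_\ell\|\le\sigma^{-4}$. Expanding $(\Gamma+\Delta)^{-1}$ to second order on $\{\|\Delta\|\le n^{-1/4}\}$ gives

$$\mathbb E_\ell\Xi_{\ell+1}\preceq\Big(1+\frac{CD}n\Big)\Xi_\ell-\frac{c_2}n\Xi_\ell I_Z\Xi_\ell+n^{-5/4}I. \tag{B.5}$$

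This also holds when killing is certain, because the right side is positive semidefinite.

Take block traces and drop the negative term. Since $D\ell_2/n\le1$, (A.2) shows that the killed process has $t_Y\le Cr$ and $t_Z\le\sigma^{-3}$ up to time $2\ell_2$, except with probability $0.02$. Killing by a large increment has probability $\tilde O(1/n)$.

Now keep the negative term, and let $\omega_\ell=\mathbb E\operatorname{tr}(I_Z\Xi_\ell)$. The Cauchy–Schwarz and Jensen inequalities give

$$\omega_{\ell+1}\le\Big(1+\frac{CD}n\Big)\omega_\ell-\frac{c_2\omega_\ell^2}{Dn}+\frac1n.$$

For a large constant $C'$, the reciprocal $1/\omega_\ell$ increases by at least $c_2/(2Dn)$ per step while $\omega_\ell\ge C'D^2$. Once $\omega_\ell$ is below $C'D^2$, it stays below $2C'D^2$. Therefore $\omega_{\ell_2}\le CD^2/\delta\lesssim1$. Applying (A.2) from time $\ell_2$, and then (B.4), proves the claim.

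**Step 3: The control in phases 1–4.** We write

$$h_\ell=Y_\ell y_\ell+M_\ell w_\ell+\sigma^4Z_\ell(uu^\top)+e_\ell,\qquad y_0=0,\quad w_0=\sigma^3u. \tag{B.6}$$

Each $A_\ell$ will have its range inside that of $[Y_\ell,M_\ell]$. We assign its entire effect to the coordinates $y$ and $w$, by setting

$$\tfrac1nA_\ell h_\ell=Y_\ell(y_{\ell+1}-y_\ell)+M_\ell(w_{\ell+1}-w_\ell).$$

Equation (B.6) then defines $e_\ell$. The control is switched off permanently at the first failure of (B.2), (B.3) or $\max_\alpha|e^\alpha_\ell|\le\sigma^4$. The estimates below hold until that time. In each phase, $b>0$ denotes a deterministic rate.

*Phase 1.* Take $A=bMM^+$, with $(1+b/n)^{\ell_1}=1/\sigma$. Then

$$w_{\ell+1}=(1+b/n)w_\ell+(b/n)\tilde O(\sigma^4).$$

Summing the geometric series gives $w_\ell=\lambda_\ell u+\tilde O(\sigma^3)$.

*Phase 2.* Take $A=0$.

*Phase 3.* Take $A=bY\Theta$, where

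$$\Theta=[\,I_r,\ \theta\sigma^2Q_1,\ \theta Q_2\,]\,F^+,\qquad(1+b/n)^{\ell_2}=1+\frac1{\theta\sigma}.$$

The $Y$ rows of $F^+$ have squared Frobenius norm $t_Y$. By (B.3), we can therefore fix $\theta=\Lambda^{-C}$ so that $|\Theta|^2\le Cr$. By (B.6),

$$\Theta h_\ell=y_\ell+\theta\sigma^4Q(u)+\tilde O(\sigma^5+|e_\ell|).$$

Since $y_{\ell+1}=y_\ell+(b/n)\Theta h_\ell$, we have $|y_\ell|\lesssim\sigma^3$ throughout. At the end of the phase,

$$y=\sigma^3Q(u)+\tilde O\big(\sigma^4+\sigma^{-1}\max_\ell|e_\ell|\big). \tag{B.7}$$

*Phase 4.* Take $A=-bM[\,0,I_k\,][Y,M]^+$, with $(1-b/n)^{\ell_1}=\sigma^2$. Then $y$ is unchanged, and

$$w_{\ell+1}=(1-b/n)w_\ell+(b/n)\tilde O(\sigma^4).$$

Thus $w_\ell=\lambda_\ell u+\tilde O(\sigma^3)$ throughout, and $|w|\lesssim\sigma^4$ at the end.

**Step 4: The remainder.** Put $z=G_\ell S_\ell h_\ell$ and $z_0=\lambda_{\ell+1}G_\ell M_\ell u$. Step 3 shows that

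$$|S_\ell h_\ell|\lesssim\sigma^2,\qquad|S_\ell h_\ell-\lambda_{\ell+1}M_\ell u|\lesssim\sigma^3.$$

By (A.1), (B.1) and (B.6),

$$e_{\ell+1}=\sqrt{c/n}\,\Big(G_\ell e_\ell+n^{-1/2}a_2(z^2-z_0^2)+n^{-1}O\big(|z|^3(1+|z|)^C\big)\Big),$$

where the last term is entrywise. The control does not multiply $e_\ell$ in the linear term. Lemma A.1, with $\alpha_2\lesssim\sigma^5$ and $\alpha_3\lesssim\sigma^6$, gives

$$\mathbb E_\ell|e_{\ell+1}|^2\le(1+C/n)|e_\ell|^2+\tilde O(\sigma^{10})/n. \tag{B.8}$$

The replacement of $Z$ at the start of phase 2 changes $e$ once, by $\tilde O(\sigma^5)$.

**Step 5: Erasing.** At the start of phase 5, let $X$ be an orthonormal basis of the range of $[M,Z]$. Then $h=Yy+Xv+e$ with $|v|\lesssim\sigma^4$. Keep $y$ and $v$ fixed, let this identity define $e_\ell$, and put

$$X_\ell^\perp=(I-\pi_{Y_\ell})X_\ell,\qquad A_\ell=-b\,\pi_{X_\ell^\perp},\qquad X_{\ell+1}=\sqrt{c/n}\,G_\ell S_\ell X_\ell,$$

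with $(1-b/n)^{\ell_3}=\sigma$. Here $S_\ell$ is a contraction that fixes $Y_\ell$, and $|S_\ell h_\ell|\lesssim\sigma^3$ as long as $|X_\ell|\lesssim1$. So (B.8) continues to hold. Moreover,

$$\mathbb E_\ell|X_{\ell+1}|^2\le c|X_\ell|^2,\qquad\mathbb E_\ell|X_{\ell+1}^\perp|^2\le c(1-b/n)^2|X_\ell^\perp|^2.$$

Apply (A.2) to $\sum_\alpha|e^\alpha_\ell|^2$, to $|X_\ell|^2$, and to $|X_\ell^\perp|^2$ divided by its geometric decay factor. With probability at least $1/2$, (B.2) and (B.3) hold, $|X_\ell|\lesssim1$ throughout, the final $X^\perp$ is $\tilde O(\sigma)$, and

$$\max_{\alpha,\ell}|e_\ell^\alpha|\lesssim\nu\sigma^5.$$

The last bound is below $\sigma^4$, so on this event the control is never switched off. At the end of the block,

$$h=Y(y+Y^+Xv)+(X^\perp v+e).$$

By (B.7), $\sigma^{-3}(y+Y^+Xv)=Q(u)+\tilde O(\nu\sigma)$. The second bracket is $\tilde O(\nu\sigma^5)$. This is the required encoding.

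**Step 6: Cost.** In a phase of length $\ell_*$ we have $b\le CRn/\ell_*$. The ratio $|A|^2/b^2$ is at most $Ck$ in phases 1 and 4, at most $Cr$ in phase 3, and at most $D$ in phase 5. The total cost is therefore at most

$$CR^2\big(k(k+r)+rD\big)/\delta\le CR^2(rk^2+r^2)/\delta.$$

Lemma A.2 completes the proof. ∎

## C Entering and Leaving the Small-Signal Regime

The inputs and outputs of (2.1) have order one, where the nonlinearity cannot be neglected. We show that passing between order one and order $\sigma^3$ distorts the signal only by a polynomial close to the identity.

Let $k\le p+1$. Consider scalar or vector polynomials $\psi(v)=\sum_{j\ge1}\psi_j(v^{\otimes j})$ on $\mathbb R^k$, with symmetric coefficient tensors $\psi_j$. Define

$$\|\psi\|_*^2=\sum_jj^2\,16^j|\psi_j|^2,$$

and let $[\psi]_J$ be the truncation at degree $J$. For $|v|\le2$, the Cauchy–Schwarz inequality gives

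$$|\psi(v)|\le\|\psi\|_*,\qquad|\nabla\psi(v)|\le\|\psi\|_*,\qquad|\psi(v)-[\psi]_J(v)|\le2^{-J}\|\psi\|_*. \tag{C.1}$$

Scalar polynomials also satisfy $\|\psi\psi'\|_*\le C\|\psi\|_*\|\psi'\|_*$. To see this, note that symmetrization reduces the Frobenius norm, split $j=i+(j-i)$, and use Young's convolution inequality with $\sum_j4^j|\psi_j|\le C\|\psi\|_*$.

We call $v\mapsto v+\psi(v)$ a *near-identity* if $\|\psi\|_*\le1/8$.

### C.1 Tracking a Taylor Polynomial

Fix a block of at most $d$ layers and deterministic amplitudes $\lambda_\ell\in(0,1]$. Put

$$\rho_\ell=\lambda_{\ell+1}/\lambda_\ell,\qquad\Omega=\prod_\ell\max(1,\rho_\ell),\qquad\tilde\lambda_\ell=\lambda_\ell\mathbf 1\{\lambda_\ell>2\sigma^3\},\qquad J=\lceil6\log_2(1/\sigma)\rceil.$$

Let $M_\ell$ be a free frame with orthonormal $M_0$. Define polynomials $H_\ell:\mathbb R^k\to\mathbb R^n$ by $H_0(v)=M_0v$ and

$$H_{\ell+1}=\sqrt{\frac cn}\Big[\zeta+\frac{a_2\tilde\lambda_{\ell+1}}{\sqrt n}\zeta^2+\frac{a_3\tilde\lambda_{\ell+1}^2}n\zeta^3\Big]_J,\qquad\zeta=\rho_\ell^{-1}G_\ell S_\ell H_\ell.$$

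Let $E_\ell\subset\mathbb R^n$ be the span of the coefficients of $H_\ell$. We require three properties of the control:

- $S_\ell M_\ell=\rho_\ell M_\ell$;
- $\rho_\ell^{-1}S_\ell$ is a contraction on $E_\ell$;
- $\|S_\ell\|\le\max(1,\rho_\ell)$.

The linear part of $H_\ell$ is then $M_\ell$.

**Lemma C.1 (Polynomial Approximation).** *There is a constant $C_1$ such that, for each $\eta\in(0,1)$, the following holds for some $\delta_\eta>0$. If $n^{-1}\sum_\ell\lambda_\ell^2\le\delta_\eta$, then the event*

$$\mathcal G=\{|M_\ell|\le C_1\text{ and }\|H_\ell-M_\ell\|_*\le\eta\text{ for all }\ell\}$$

*has $\mathbb Q$-probability at least $0.98$. Moreover, if $|v|\le1$ and $e_\ell=h_\ell-\lambda_\ell H_\ell(v)$, then for $0<t\le1$,*

$$\mathbb Q\big(\mathcal G,\ \max_\ell|e_\ell|\ge t\big)\le C\Omega^2(|e_0|^2+\sigma^{12})/t^2.$$

*Proof.* By (A.2), we can choose $C_1$ so that the bound on $M_\ell$ holds with probability $0.99$. Until a condition in $\mathcal G$ fails, $\|H_\ell\|_*\le C$. The product inequality and Gaussian moment bounds then give $\alpha_2,\alpha_3\le C\lambda_{\ell+1}$ in Lemma A.1. Thus

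$$\mathbb E_\ell\|H_{\ell+1}-M_{\ell+1}\|_*^2\le(1+C/n)\|H_\ell-M_\ell\|_*^2+C\lambda_{\ell+1}^2/n,$$

and (A.2) proves the first claim.

For the second, subtract $\lambda_{\ell+1}H_{\ell+1}(v)$ from the expansion (A.1) of $h_{\ell+1}$. The linear term is $\sqrt{c/n}\,G_\ell S_\ell e_\ell$, and the quadratic term is even. While $|e_\ell|\le1$ and the conditions in $\mathcal G$ hold,

$$\alpha_2,\alpha_3\le C\big(|e_\ell|+2^{-J}+\sigma^6+n^{-1/2}\big)\le C(|e_\ell|+\sigma^6).$$

The four terms come from the existing error, the truncation, the replacement of $\lambda$ by $\tilde\lambda$, and the remainder in (A.1). Lemma A.1 and (A.2) finish the proof. ∎

### C.2 The First and Last Blocks

**Lemma C.2 (Entry).** *Let $v^\alpha=(1,x^\alpha)/\sqrt{p+1}$. There is an initial block of at most $Tn/8$ layers such that, with $\Pi$-probability at least $\exp(-CR^{p+3})$, its outputs encode $(\Psi(v^\alpha))$ with noise $1$. Here $\Psi$ is a near-identity determined by the weights of the block.*

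*Proof.* Take $\eta=1/16$ and a block of $\lfloor\delta n\rfloor$ layers, with $\delta$ a small constant. Let $\lambda_\ell=\rho^\ell$ decrease from $1$ to $\sigma^3$. Let $S_\ell$ act as $\rho$ on the range of $M_\ell$, as $\rho^2$ on its orthogonal complement in $E_\ell$, and as the identity on $E_\ell^\perp$. Since $\dim E_\ell\le(J+1)^{p+1}$, the cost is at most $CR^{p+3}$.

Put $H_\ell^\perp=(I-\pi_{M_\ell})H_\ell$. Until a condition in $\mathcal G$ fails, Lemma A.1 gives

$$\mathbb E_\ell\|H_{\ell+1}^\perp\|_*^2\le(1+C/n)\rho^2\|H_\ell^\perp\|_*^2+C\lambda_{\ell+1}^2/n.$$

Apply (A.2) to $\|H_\ell^\perp\|_*^2/\lambda_\ell^2$. Also apply Lemma A.3, and Lemma C.1 with $\Omega=1$ and $e_0=0$. With probability at least $1/2$, the event $\mathcal G$ holds and, at the end of the block, $M$ has singular values in $[1/2,2]$, $\|H^\perp\|_*\le C\sigma^3$, and $\max_\alpha|e^\alpha|\le\sigma^5/2$.

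On this event $\Psi=M^+H$ is a near-identity, and

$$h^\alpha=\sigma^3M\Psi(v^\alpha)+\sigma^3H^\perp(v^\alpha)+e^\alpha.$$

Lemma A.2 concludes the proof. ∎

**Lemma C.3 (Exit).** *Let $0<\varepsilon<1/2$, and suppose $\log\Lambda\ge C\log^2(1/\varepsilon)$. Fix a final block of between $Tn/4$ and $d$ layers, followed by the output layer. There are a deterministic $\gamma\in[4,5]$ and a deterministic near-identity $\Phi$ on $\mathbb R$ with the following property.*

*Whenever the inputs encode scalars $u^\alpha\in[-1,1]$ with noise at most $\sigma^{-1/2}$, all $m$ outputs lie within $2\varepsilon$ of $\gamma\Phi(u^\alpha)$ with $\Pi$-probability at least $e^{-CR^2}$.*

The pair $(\gamma,\Phi)$ does not depend on the inputs. This allows earlier layers to compensate for it.

*Proof.* Let $M\in\mathbb R^n$ be the encoding vector. Put $M_0=M/|M|$ and $\lambda_0=\sigma^3|M|$. Let $\lambda_\ell$ first move geometrically to $\sigma^3$. Over the last $\lfloor\delta n\rfloor$ layers, let it rise geometrically from $\sigma^3$ to $1$, where $\delta=\min(\delta_\eta/2,T/8)$ and the constant $\eta$ is chosen below. Take $S_\ell=I+(\rho_\ell-1)\pi_{M_\ell}$. The cost is at most $CR^2$, and $\Omega\le2\sigma^{-3}$.

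In the first part, $\tilde\lambda_\ell=0$, so $H_\ell=M_\ell$. In the second part, $\rho_\ell>1$. The three requirements on the control therefore hold throughout. The second part of the schedule does not involve $|M|$. By rotation invariance, the joint law of $\mathcal G$ and the final polynomial $\langle W_{\rm out},H\rangle$ does not depend on the inputs.

The final $M_\ell$ satisfies $\mathbb E|M_\ell|^{-2}\le C$. So, with probability at least $0.9$, the event $\mathcal G$ holds and $|M_\ell|$ lies between two positive constants independent of $\eta$. Given such hidden layers, $\langle W_{\rm out},M_\ell\rangle\in[4,5]$ with probability at least a constant $c_3>0$. Also $\|\langle W_{\rm out},H-M_\ell\rangle\|_*>1/2$ with probability at most $4\eta^2$.

Choose $4\eta^2\le c_3/2$. Then, with probability at least $c_3/4$, the event $\mathcal G$ holds and $\langle W_{\rm out},H\rangle$ belongs to

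$$\{\gamma\Phi:\gamma\in[4,5],\ \Phi\text{ a near-identity}\}.$$

By (C.1), this set has an $\varepsilon$-net in the uniform norm on $[-1,1]$ with at most $\exp(C\log^2(1/\varepsilon))$ elements: truncate at degree $C\log(1/\varepsilon)$ and round the coefficients. For one fixed element $\gamma\Phi$ of the net, with probability at least $2/\Lambda$, the event $\mathcal G$ holds and $\langle W_{\rm out},H\rangle$ is within $\varepsilon$ of $\gamma\Phi$.

Finally, $|e_0^\alpha|^2\le\sigma^9$. Apply Lemma C.1 with $t=\sigma$, and then Chebyshev's inequality for $W_{\rm out}$. The probability that $\mathcal G$ holds and some $|\langle W_{\rm out},e^\alpha\rangle|$ exceeds $\varepsilon$ is at most $m(C\sigma+\sigma^2/\varepsilon^2)\le1/\Lambda$. The desired event thus has $\mathbb Q$-probability at least $1/\Lambda$, and Lemma A.2 applies. ∎

## D Proofs for Generalization Results

We use an elementary stability bound. Suppose a quadratic network of depth $L$ and size $P$ is bounded by $B$ at an input. Perturb the input, and the output of each layer, by at most $\epsilon$. Then every layer changes by at most

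$$\epsilon(BP)^{CL}, \tag{D.1}$$

provided this quantity is at most one. Indeed, each layer is $(BP)^C$-Lipschitz within unit distance of the exact trajectory.

### D.1 Proof of Theorem 3.2 (Prior Mass)

**Inverting a near-identity.** Suppose $u=v+\psi(v)$ with $|v|\le1$ and $\|\psi\|_*\le1/8$. Starting from $v_0=0$, iterate

$$v_{i+1}=u-[\psi]_{J_0}(v_i).$$

By (C.1), the iterates stay in the ball of radius two, where the iteration is a contraction. With $J_0=\lceil C\log(1/\epsilon)\rceil$, we get $|v_{J_0}-v|\le\epsilon$.

Each iteration is computed by building all monomials one degree at a time. This gives a quadratic network without constant terms, of depth and size at most $(C\log(1/\epsilon))^C$, bounded by $\epsilon^{-C}$. Its architecture does not depend on $\psi$.

**The corrected target.** Take $\epsilon=\varepsilon(BP)^{-C'L}$ with $C'$ large. Given near-identities $\Psi,\Phi$ and $\gamma\in[4,5]$, compose three networks.

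1. Invert $\Psi$ and multiply by $\sqrt{p+1}$. This approximately recovers $(1,x)$.
2. Apply $g$, carrying the first coordinate along and using it in place of the constant $1$.
3. Divide by $\gamma$ and invert $\Phi$.

The last inversion is possible because $|g/\gamma|\le1/2$ and $\Phi$ moves points by at most $1/8$. Call the composite $g^\sharp$. It has no constant terms, and by (D.1),

$$|g^\sharp(\Psi(v^\alpha))|\le\tfrac34,\qquad\big|\gamma\Phi\big(g^\sharp(\Psi(v^\alpha))\big)-g(x^\alpha)\big|\le\varepsilon.$$

Its architecture does not depend on $\Psi,\Phi,\gamma$. Uniformly in these, its parameters satisfy

$$L^\sharp\le\mathcal L^C,\qquad\log B^\sharp\le\mathcal L^C,\qquad P^\sharp\le CP+\mathcal L^C.$$

**Running the blocks.** Choose $\Lambda=\exp(\mathcal L^C)$ large enough for Proposition B.2 and Lemma C.3, and larger than $\varepsilon^{-1}$ times the amplification factor in (D.1) for $g^\sharp$. Put $\sigma=\Lambda^{-C''L^\sharp}$ with $C''$ large. Then $R\le\mathcal L^C$, and the assumption on the width gives $n\ge\sigma^{-C_0}$.

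Divide the network into the entry block, one block from Proposition B.2 for each layer of $g^\sharp$, and an exit block. Take $\delta$ to be a small constant divided by $L^\sharp$, so that the middle blocks use at most $Tn/8$ layers. At least $Tn/4$ layers remain for the exit block. All lengths are deterministic, so Lemma C.3 fixes $\gamma$ and $\Phi$.

Condition on a successful entry block. This fixes $\Psi$, and hence $g^\sharp$. Apply Proposition B.2 successively, using the independence of the blocks under $\Pi$. After $j\le L^\sharp$ successes, the noise is at most $\Lambda^{Cj}\le\sigma^{-1/2}$, and each layer has been computed with error $\tilde O(\sigma^{1/2})\le\Lambda^{-2}$.

By (D.1), the encoded vectors stay within $\varepsilon/\Lambda$ of the exact trajectory of $g^\sharp$. The hypotheses of the next block therefore remain valid. If the exit block also succeeds, every output is within $4\varepsilon$ of $g(x^\alpha)$.

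The widths of $g^\sharp$ satisfy $\sum_j(k_jk_{j-1}^2+k_j^2)\le2P^\sharp+1$. The product of the conditional success probabilities is thus at least

$$\exp\big(-CR^{p+3}-CR^2L^\sharp P^\sharp\big)\ge\exp(-P\mathcal L^C).$$

Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

### D.2 Proof of Theorem 3.4 (Oracle Inequality)

Both risks are at most $4$, so we may assume $K\le N$.

**Lemma D.1 (Schemes as Networks).** *Let $g$ be a $(K,q)$-scheme with $K\le N$, and let $x_1,\dots,x_N\in[0,1]^p$. There are grid points $\tilde x_i$ with $|\tilde x_i-x_i|_\infty\le2^{1-J}$, and a quadratic network whose value at each $x_i$ is within $1/N$ of $g(\tilde x_i)$. It has depth at most $(q\log N)^C$ and size at most $K(q\log N)^C$, and it is bounded by $C$ on these points.*

*Proof.* First suppose the input bits are given exactly. We process the gates in order, carrying all earlier bits along. Pad the inputs of a gate to $w$ bits, with $4\mid w$ and $2^w\le8K$, and split them into four equal groups.

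In $w/4$ layers, compute for each group the indicator vector of its value, of length $2^{w/4}$. One more layer forms two tensor products, which are the indicator vectors of the two halves of the address. The gate is a bilinear function of these two vectors. Every layer used has size at most $Cq^3K$, and the whole circuit takes $O(q\log K)$ layers.

It remains to extract digits. Put $\gamma=2^{-J}/(4Np)$. By a union bound, there is $\theta\in(0,2^{-J})$ such that, for each of the $Np$ coordinates $x$, the number $t=(1-2^{-J})x+\theta$ is at distance at least $\gamma$ from $2^{-J}\mathbb Z$. Define $\tilde x$ by keeping the first $J$ digits of $t$.

These digits are obtained by repeating $t\mapsto2t-\mathbf 1\{t>1/2\}$, and every comparison has margin at least $\gamma$. The map $s\mapsto(3s-s^3)/2$ takes two quadratic layers. Its first $C\log(1/(\gamma\epsilon))$ iterates bring every $s$ with $\gamma/2\le|s|\le1$ within $\epsilon$ of its sign. If $2^J\epsilon\le\gamma/2$, the accumulated error preserves every comparison, so all digits are recovered within $\epsilon$.

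By (D.1), a choice with $\log(1/\epsilon)\le(q\log N)^C$ makes the final error at most $1/N$. ∎

Put $\Delta_W=f_W-f_0$, and define

$$\mathcal E_W=\exp\Big(\vartheta\sum_i\big(\xi_i\Delta_W(x_i)-\tfrac12\Delta_W(x_i)^2\big)\Big),\qquad\mathcal Z=\int\mathcal E_W\,\Pi(dW).$$

Given the $x_i$, Lemma D.1 and Theorem 3.2 show that $\mathcal A=\{\max_i|f_W(x_i)-g(\tilde x_i)|\le2/N\}$ has prior mass at least $\exp(-K(q\log N)^C)$. Restrict $\mathcal Z$ to $\mathcal A$ and apply Jensen's inequality. The noise term has mean zero, so for every $\vartheta\le1$,

$$\mathbb E[-\log\mathcal Z]\le K(q\log N)^C+N\,\mathrm{err}(g)+4/N. \tag{D.2}$$

**The tempered posterior.** For $\vartheta<1$ we have $\mathbb E\,\mathcal E_W=e^{-N\mathcal D(W)}$, where

$$\mathcal D(W)=-\log\int e^{-\vartheta(1-\vartheta)\Delta_W^2/2}\,d\mu\ \ge\ c_\vartheta\int\min(\Delta_W^2,4)\,d\mu$$

for some $c_\vartheta>0$. Two applications of Jensen's inequality give

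$$\mathbb E\Big[\log\mathcal Z+N\int\mathcal D\,d\Pi_\vartheta\Big]\le\mathbb E\log\int\mathcal E_We^{N\mathcal D(W)}\,\Pi(dW)\le0.$$

Since $(\bar f_W-f_0)^2\le\min(\Delta_W^2,4)$, the bound on $\mathcal R_\vartheta$ follows from (D.2).

**The ordinary posterior.** Let $\mathrm{KL}_i(x)$ be the relative entropy of $\mathcal N(f_0(x),1)$ with respect to the predictive law after $i$ observations. For $\vartheta=1$, the chain rule gives

$$\mathbb E[-\log\mathcal Z]=\sum_{i=0}^{N-1}\mathbb E\int\mathrm{KL}_i\,d\mu.$$

Apply Pinsker's inequality to the half-line below the predictive median. It gives $(\hat f_i(x)-f_0(x))^2\le C\,\mathrm{KL}_i(x)$. Convexity and (D.2) now bound $\hat{\mathcal R}$. ∎

### D.3 Proof of Corollary 3.5 (Adaptive Minimax Rates)

Consider a sum of $K\le N^C$ polynomials of bounded degree, each restricted to a dyadic cube. Suppose the cubes have side at least $N^{-C}$ and the coefficients are at most $N^C$. Such a sum can be evaluated on a grid with $J=O(\log N)$, to any fixed inverse polynomial accuracy, by a $(4K,\mathrm{polylog}\,N)$-scheme.

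To do so, store the cubes in sorted order together with their rounded coefficients. At each of the $O(\log N)$ scales, use binary search to look up the cube containing the input. Reading one stored bit is one gate. Comparisons, arithmetic and clipping take $\mathrm{polylog}\,N$ binary gates. A fixed number of these evaluations can be composed. It remains to count pieces and apply Theorem 3.4.

*(i)* Approximate each coordinate of $g_i$ by Taylor polynomials on cubes of side $\delta_i$ in its $t_i$ variables, and clip to its range. This uses $O(\delta_i^{-t_i})$ pieces, with uniform error $O(\delta_i^{\beta_i})$. By Hölder continuity of the later maps, the composition has uniform error $O(\sum_i\delta_i^{\beta_i^*})$. Take $\delta_i\asymp N^{-1/(2\beta_i^*+t_i)}$.

*(ii)* Use Taylor polynomials on the $O(\delta^{-t})$ cubes of side $\delta$ that lie within distance $\delta$ of the support. Take $\delta\asymp N^{-1/(2\beta+t)}$.

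*(iii)* We may assume $r\le2$. Put $\theta=1/r-1/2$. Let $f_j$ be the $L^2$ projection of $f_0$ onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on cubes of side $2^{-j}$. The approximation theorem for Besov spaces gives $\|f_0-f_j\|_{L^r}\le C2^{-j\beta}$ [31]. By equivalence of norms on polynomials, the $L^2$ norms of the pieces of $f_j-f_{j-1}$ form a sequence with $\ell^r$ norm at most $C2^{-j(\beta-p\theta)}$.

Choose $K=2^{j_0p}\asymp N^{p/(2\beta+p)}$. Keep $f_{j_0}$ and, at each level $j_0<j\le Cj_0$, the $K$ largest pieces. Removing the $K$ largest entries of a sequence leaves an $\ell^2$ norm of at most $K^{-\theta}$ times the original $\ell^r$ norm. The total $L^2$ error is therefore $O(K^{-\beta/p})$, with $O(K\log N)$ pieces.

Take $J$ to be a large multiple of $\log N$. Replacing $x$ by $\tilde x$ then changes a cube only on a set of measure $O(1/N)$, and elsewhere changes the value by $O(1/N)$.

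*(iv)* Approximate the two smooth functions as in (i). Approximate the boundary on a grid of side $\delta$, using $O(\delta^{1-p})$ pieces. The wrong side is selected on a set of measure $O(\delta^\gamma)$. Take $\delta\asymp N^{-1/(\gamma+p-1)}$. ∎

### D.4 Proof of Proposition 3.6 (No Generalization)

We use no control here. Fix $x$, put $v=(1,x)/\sqrt{p+1}$, and let $M_\ell$ be the free frame started at the coordinate embedding. Define

$$r_0=1,\qquad r_{\ell+1}=r_\ell(1+3a_3|h_\ell|^2/n),\qquad e_\ell=h_\ell-r_\ell M_\ell v.$$

Stop when $|h_\ell|$ exceeds a fixed number $B$. For large $n$, we have $r_\ell>0$ until then. With $z=G_\ell h_\ell$, (A.1) gives

$$e_{\ell+1}=\sqrt{\frac cn}\Big(\frac{r_{\ell+1}}{r_\ell}G_\ell e_\ell+\frac{a_2z^2}{\sqrt n}+\frac{a_3(z^3-3|h_\ell|^2z)}n+O_B(n^{-3/2})\Big),$$

where the remainder is measured entrywise in $L^2$. The first three terms lie in mutually orthogonal sums of Wiener chaoses. Hence

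$$\mathbb E_\ell|e_{\ell+1}|^2\le(1+C_B/n)|e_\ell|^2+C_B(a_2^2/n+n^{-2}).$$

In both cases of the proposition, $a_2^2d/n\to0$. So the stopped error tends to zero in probability.

If $T=0$, then $\mathbb E_\ell|h_{\ell+1}|^2\le|h_\ell|^2+C_B/n$ before stopping. If $a_2=0$ and $a_3\le0$, the same orthogonal expansion gives $\mathbb E_\ell|h_{\ell+1}|^2\le(1+C/n)|h_\ell|^2+C_Bn^{-2}$, with $C$ independent of $B$. In either case, (A.2) bounds the probability of stopping by $C/B^2+o(1)$.

It follows that $f_W(x)$ is tight, and that

$$f_W(x)-r_d(x)_+\,A_W(x)\to0$$

in probability, where $A_W(x)=\langle W_{\rm out},M_dv\rangle$ is affine in $x$.

On a line parallel to the first axis, an affine function cannot take the signs $+,-,+$ in that order. So $A_Wf_0\le0$ throughout one of the intervals $[0,\frac16]$, $[\frac13,\frac23]$, $[\frac56,1]$. On each of these, $|f_0|\ge1/2$. The clipped function $(r_d)_+A_W$ therefore has squared $L^2(\mu)$ error at least $1/24$. By bounded convergence, its $L^2(\mu)$ distance from $\bar f_W$ tends to zero in prior probability.

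For fixed data, tightness bounds the normalizing constant of the posterior from below, uniformly for large $n$. The posterior density with respect to $\Pi$ is then bounded, so the same convergence holds in posterior probability. Fatou's lemma, applied to the expectation over the data, completes the proof. ∎
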